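# High Probability Regret of Mixture Predictors: A $\delta^{-1/2}$ Lower Bound for Every Prior and a Plateau at $T^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Frey, Manton and Zhu showed that Bayesian mixture prediction on a countable alphabet has regret $\mathcal O(T^{-1/2}\delta^{-1/2})$ with probability $1-\delta$. They proved the exponent of $\delta$ optimal for an adversarially mismatched predictor. We determine how much can be gained by choosing the prior well. Consider the classification loss and any family of processes on which some policy has conditional regret at most $\varepsilon\ge 1/T$ per round. In the worst case over such families, the regret that the best deterministic mixture policy guarantees with probability $1-\delta$ is of order
$$\min\big\{\sqrt{\varepsilon/\delta},\ \max\{\sqrt\varepsilon,\ T^{-1/3}\}\big\}.$$
This is tight up to constants, except for a logarithmic factor around the plateau at $T^{-1/3}$. In particular, for each $\delta\ge T^{-1/3}$ there is a family on which every prior pays $T^{-1/2}\delta^{-1/2}$, although a policy that ignores the data has logarithmic dependence on $\delta$.

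## 1 Introduction

A standard way to predict a sequence with unknown law is to average the candidate laws under a prior and act as if the average were the truth. Merhav and Feder (1998) and Hutter (2003) bounded the expected regret of such *mixture policies*. Frey, Manton and Zhu (2026), FMZ below, gave bounds that hold with probability $1-\delta$. These are polynomial in $1/\delta$. FMZ proved that this cannot be avoided in general, and asked which additional assumptions would make the dependence logarithmic.

In their impossibility result, an adversary chooses both the true law $P$ and the law $Q$ that the learner acts on. In universal prediction, however, the learner chooses $Q$ through the prior. Their result therefore leaves open whether the polynomial dependence comes from the method or from a poor choice of $Q$.

We study this question under a very favorable assumption: some policy has small conditional regret on every sample path of every candidate law. The prior may depend on that policy, the family, $T$ and $\delta$. As in FMZ, policies are deterministic and the horizon is known. Our contributions are:

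- A lower bound for every prior and every deterministic tie-breaking rule (Theorem 3). The factor $\delta^{-1/2}$ persists until the regret reaches $T^{-1/3}$.
- A matching upper bound for arbitrary families on countable alphabets (Theorem 4). Beyond $T^{-1/3}$, a single prior achieves polylogarithmic dependence on $1/\delta$. No compactness, mixing or divergence assumption is needed.
- A concentration inequality for mixtures that are built by gradually adding mass (Lemma 2), on which the upper bound rests.

Section 2 reviews prior work and Section 3 gives an overview. Section 4 formalizes the problem. Section 5 states the two bounds, and Section 6 combines them. Section 7 discusses limitations. The proofs of the two bounds are in the appendices.

## 2 Related works

**High-probability bounds for mixtures.** If the true law has prior weight $w$, the cumulative squared Hellinger error of the mixture is at most $\log(1/w)+2\log(1/\delta)$ with probability $1-\delta$ (Hutter and Muchnik, 2007; Lattimore, Hutter and Sunehag, 2013). Together with Lemma 2 of FMZ, this gives regret $\mathcal O(\sqrt{\log(1/(w\delta))/T})$. Logarithmic dependence on $\delta$ is thus already available for sources of substantial weight. The bound gives no useful uniform guarantee over a large family.

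**Optimality of the best prior.** Comparing Bayes rules with arbitrary rules goes back to Wald (1950). For finite alphabets and expected logarithmic loss, Ryabko (2010, 2018) showed that some mixture matches any given predictor on any family, up to $\mathcal O(\log T)$ in cumulative loss. This is the closest precursor of our upper bound. Ryabko (2018) lists other losses and infinite alphabets as open directions. The negative results of Grünwald and Langford (2007) and Ryabko (2016) concern misspecified models, whereas our true law always belongs to the family.

**Expectation versus deviation.** Audibert (2007) and Aden-Ali et al. (2023) exhibited batch learning rules that are good in expectation but have poor tails. Our lower bound is of this kind and covers all priors. It uses two familiar devices: a source that plays against a deterministic predictor (Cover, 1965), and a rare first symbol that triggers the bad behavior (FMZ). The additional difficulty is to prevent the posterior from detecting that behavior.

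## 3 Universal prediction with the best prior

For losses in $[0,1]$, the result we start from is the following.

**Theorem 1** (FMZ, Theorems 4 and 5). *If the sequence has law $P$, the average regret $\Delta$ of a policy that is optimal for $Q$ satisfies, with probability at least $1-\delta$,*
$$\Delta<2\sqrt{\frac{D(P\|Q)}{T\delta}}+2\sqrt{\frac{2\log(2/\delta)}{T}}.$$
*No bound of this form with a smaller power of $1/\delta$ holds for all pairs $(P,Q)$.*

FMZ also observe that, for the classification loss on a finite alphabet, every policy is optimal for some $Q$. Their universal policies take $Q$ to be a mixture of the candidate laws, and we measure the cost of this requirement.

Let $R(T,\varepsilon,\delta)$ be the regret that mixture policies can guarantee with probability $1-\delta$ whenever some policy has conditional regret at most $\varepsilon$ per round. Section 4 gives the formal definition. Throughout, logarithms are natural, $\Lambda:=\log(T/\delta)$, and $C$ denotes an absolute constant that may change between occurrences.

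**Theorem 2.** *For $T\ge2\cdot10^6$, $\varepsilon\in[1/T,1]$ and $\delta\in(0,1/2]$,*
$$\frac1{60}\min\Big\{\sqrt{\tfrac\varepsilon\delta},\ \max\{\sqrt\varepsilon,T^{-1/3}\}\Big\}\ \le\ R(T,\varepsilon,\delta)\ \le\ \min\Big\{5\sqrt{\tfrac\varepsilon\delta},\ 2\sqrt\varepsilon+C\Lambda^{4/3}T^{-1/3}\Big\}.$$

## 4 Notations and technical statement of the problem

Let $\mathcal Z$ be countable, let $T\ge2$, and let $(P_\theta)_{\theta\in\Theta}$ be a family of laws, called *sources*, for $Z=(Z_1,\dots,Z_T)\in\mathcal Z^T$. Write $U_t=(Z_1,\dots,Z_t)$ and $[K]=\{1,\dots,K\}$.

For a finite measure $Q$ on $\mathcal Z^T$ and a history $u$, let $Q(u)$ be the mass of the sequences that begin with $u$. The *forecast* of $Q$ is $Q(z|u)=Q(uz)/Q(u)$, with a fixed default if $Q(u)=0$. A history is *possible* if $P_\theta(u)>0$ for some $\theta$.

A *policy* $b$ maps histories to letters and predicts $B_t=b(U_{t-1})$. Under $P_\theta$, put $p_t=P_\theta(\cdot|U_{t-1})$, and let $B_t^*$ be a maximizer of $p_t$ chosen by any fixed rule. With $r(z,p):=\max_{z'}p(z')-p(z)$, the *regret* and the *conditional regret* are
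$$\Delta=\frac1T\sum_{t=1}^T\big(\mathbf 1\{B_t\ne Z_t\}-\mathbf 1\{B_t^*\ne Z_t\}\big),\qquad \bar\Delta=\frac1T\sum_{t=1}^T r(B_t,p_t).$$
For a second policy $\rho$, we write $\Delta^\rho$ and $\bar\Delta^\rho$.

The quantity $T(\Delta-\bar\Delta)$ is a sum of conditionally centered $[-1,1]$-valued variables. By orthogonality and the Azuma–Hoeffding inequality,
$$\mathbb E_\theta(\Delta-\bar\Delta)^2\le\frac1T,\qquad P_\theta\Big(\Delta>\bar\Delta+\sqrt{2\log(1/\delta)/T}\Big)\le\delta.\tag{1}$$

A policy $b$ is a *mixture policy* for the prior $w$ if, with $Q=\int P_\theta\,w(d\theta)$, the letter $b(u)$ maximizes $Q(\cdot|u)$ whenever $Q(u)>0$. These are the universal policies of FMZ for the classification loss.

A family is *$\varepsilon$-predictable* if some policy $\rho$ has $\bar\Delta^\rho\le\varepsilon$ almost surely under every source. By (1), that policy has
$$\Delta^\rho\le\varepsilon+\sqrt{2\log(1/\delta)/T}\quad\text{with probability at least }1-\delta.\tag{2}$$

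**Problem 1.** Determine $R(T,\varepsilon,\delta)$, the infimum of all $x$ such that every $\varepsilon$-predictable family on a countable alphabet has a mixture policy with $P_\theta(\Delta>x)\le\delta$ for all $\theta$.

**Remark 1.** For arbitrary bounded losses the problem degenerates. Take the alphabet $[K]$ with $K\ge2$. Let prediction $j\in[K]$ have loss $\mathbf 1\{j=z\}$, and add a prediction $0$ with constant loss $2/K$. A source chooses $j$ as a function of the history, and emits $j$ or a uniform letter with equal probability. Predicting $0$ has conditional regret at most $2/K$. A mixture policy never predicts $0$, so the source that copies its prediction gives it conditional regret $1/2$.

## 5 Results for mixture policies

**Theorem 3.** *Let $K\ge2$ be an integer, and let $T\ge128K$, $\varepsilon>0$ and $\delta\in(0,1/2]$ satisfy*
$$\varepsilon K^2\ \ge\ \min\big\{1,\ 24\,\delta\,e^{5T/K^3}\big\}.\tag{3}$$
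*There is a finite $\varepsilon$-predictable family on a finite alphabet such that, for every mixture policy, some source has*
$$P_\theta\big(\Delta\ge 1/(6K)\big)>\delta.$$
*The policy $\rho$ that witnesses predictability does not depend on the observations.*

In the construction, the letter $0$ is always nearly optimal. Usually it is slightly less likely than $K$ other letters. After a rare first symbol, it becomes optimal, and the source halves the probability of whichever other letter the learner predicts. This costs the learner order $1/K$ per round.

One might expect the posterior to detect this within about $K$ rounds. However, a mixture policy predicts the letter that it believes *least* likely to be halved. The true source is therefore no easier for it to detect than one that halves a uniformly random letter. That source has $\chi^2$-divergence only $\mathcal O(K^{-3})$ per round from the usual law, which explains the cube root. Appendix A gives the proof.

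The next theorem shows that no family is much worse.

**Theorem 4.** *Let $(P_\theta)$ be any family on a countable alphabet, let $\rho$ be any policy, and let $\varepsilon\ge\max\{1/T,\ \sup_\theta\mathbb E_\theta\Delta^\rho\}$. There is a countably supported prior such that each of its mixture policies satisfies the following for every $\theta\in\Theta$:*

1. $\mathbb E_\theta\Delta^2\le25\varepsilon$.
2. *For every $\delta\in(0,1/2]$, with $P_\theta$-probability at least $1-\delta$,*
$$\Delta\le2\sqrt{\bar\Delta^\rho}+C\Lambda^{4/3}T^{-1/3}.$$

Both statements include sources that receive no prior weight.

We build the prior by adding weight to any source on which the current mixture performs badly. To show that this uses only finite total weight, we sample a random moment of the construction and evaluate the mixture of that moment on the source being added. Its expected performance is controlled by a continuous form of the be-the-leader argument (Hannan, 1957; Kalai and Vempala, 2005).

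The main work is the corresponding tail bound. The forecasts depend on the sampled moment, which the observations do not determine, so the supermartingale used by FMZ is unavailable. Appendices B–D contain the details.

## 6 Applying the results to universal prediction

*Proof of Theorem 2.* The upper bound follows from Theorem 4, with Markov's inequality applied to its first part.

For the lower bound, apply Theorem 3 with each of
$$K=\big\lceil2/\sqrt\varepsilon\,\big\rceil\qquad\text{and}\qquad K=\big\lceil9\max\{T^{1/3},\sqrt{\delta/\varepsilon}\}\big\rceil.$$
Both values are at most $10\sqrt T\le T/128$. The first has $\varepsilon K^2\ge1$. The second has $5T/K^3\le1$ and $\varepsilon K^2\ge81\delta\ge24e\delta$. Hence
$$R\ge\max\Big\{\frac{\sqrt\varepsilon}{18},\ \frac1{60}\min\{T^{-1/3},\sqrt{\varepsilon/\delta}\}\Big\}.$$
Since $\sqrt\varepsilon\le\sqrt{\varepsilon/\delta}$, this implies the stated bound. ∎

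| Range of $\varepsilon\in[1/T,1]$ | Order of $R(T,\varepsilon,\delta)$ |
|---|---|
| $\varepsilon\le\delta T^{-2/3}$ | $\sqrt{\varepsilon/\delta}$ |
| $\delta T^{-2/3}\le\varepsilon\le\Lambda^{8/3}T^{-2/3}$ | between $T^{-1/3}$ and $\Lambda^{4/3}T^{-1/3}$ |
| $\varepsilon\ge\Lambda^{8/3}T^{-2/3}$ | $\sqrt\varepsilon$ |

*Table 1: The three regimes. In each, an unrestricted policy achieves (2).*

For $\varepsilon=1/T$, some mixture has expected regret $\mathcal O(T^{-1/2})$. At confidence $1-\delta$, the best possible guarantee is $\Theta(T^{-1/2}\delta^{-1/2})$ for all $\delta\ge T^{-1/3}$. Thus the rate of FMZ is exact in this range even after the prior is optimized. For smaller $\delta$, it improves to $T^{-1/3}$ up to logarithms.

For $\varepsilon=T^{-1/2}$, mixtures can be polynomially suboptimal even at constant confidence: their rate is $T^{-1/4}$.

**Remark 2.** The last separation also occurs with one family and an infinite horizon. Use Case 1 of Appendix A with $K_t=\lceil2t^{1/4}\rceil$ in round $t$. Predicting $0$ gives $\bar\Delta^\rho\le T^{-1/2}$ for all $T$. For every mixture policy, one fixed source makes the regret increments independent and bounded, with means of order $t^{-1/4}$. Kolmogorov's strong law then gives $\liminf_T T^{1/4}\Delta>0$ almost surely.

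## 7 Limitations and future research directions

The lower bound needs deterministic policies, as in FMZ. The competing policy $\rho$ is also deterministic, so determinism alone does not explain the gap. Randomization does remove it up to logarithms. With the prior of Theorem 4, sample from the vector $\pi_u(q)$ of Appendix B with $\kappa=1$, placing any leftover mass arbitrarily. By Lemma 1(iv) and (12), the conditional regret is at most $\bar\Delta^\rho+C\Lambda^2T^{-1/2}$ with probability $1-\delta$.

The logarithmic factor on the plateau remains open. For $e^{-T}\le\delta\le T^{-2}$, Theorem 3 with $K=\lceil(20T/\log(1/\delta))^{1/3}\rceil$ gives a lower bound of order $\Lambda^{1/3}T^{-1/3}$. The correct exponent of $\Lambda$ therefore lies between $1/3$ and $4/3$.

The prior in Theorem 4 is not obtained by an algorithm, and the sources in Theorem 3 use the whole past. Efficient constructions, and the corresponding rates for stationary families, are natural next questions.

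## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. *COLT*, 2023.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- H. Brézis and F. Browder. A general principle on ordered sets in nonlinear functional analysis. *Adv. Math.* 21, 1976.
- T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
- M. Frey, J. H. Manton and J. Zhu. Online prediction of stochastic sequences with high probability regret bounds. arXiv:2602.16236, 2026.
- A. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 2007.
- J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* III, 1957.
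- M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *JMLR* 4, 2003.
- M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. arXiv:0708.2319, 2007.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS* 71, 2005.
- T. Lattimore, M. Hutter and P. Sunehag. Concentration and confidence for discrete Bayesian sequence predictors. arXiv:1307.0127, 2013.
- L. Levin. Uniform tests of randomness. *Soviet Math. Dokl.* 17, 1976.
- A. Martins and R. Astudillo. From softmax to sparsemax. *ICML*, 2016.
- N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inf. Theory* 44, 1998.
- M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* 33, 2005.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.
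- D. Ryabko. On finding predictors for arbitrary families of processes. *JMLR* 11, 2010.
- D. Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.
- D. Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.
- A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## A Proof of Theorem 3

Both cases below use the following estimate. Let $K\le W\le K+\frac12$ and $n\ge T-1$. Let $\xi_1,\dots,\xi_n$ be i.i.d., equal to $1$ with probability $1/W$, to $-1$ with probability $1/(2W)$, and to $0$ otherwise.

Their sum has mean $n/(2W)$ and variance at most $3n/(2W)$. By Chebyshev's inequality, it is below $n/(4W)$ with probability at most $24W/n\le1/4$. Since $T\ge128K$, we also have $n/(4W)\ge1+T/(6K)$. Hence
$$\mathbb P\Big(\sum_i\xi_i\ge1+\frac T{6K}\Big)\ge\frac34.\tag{4}$$

### Case 1: $\varepsilon K^2\ge1$

For $j\in[K]$, let $p^j$ be the distribution on $\{0,\dots,K\}$ proportional to the weights $1-1/K$ at $0$, $1/2$ at $j$, and $1$ elsewhere. The weights sum to $W=K+\frac12-\frac1K\ge K$.

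For each map $\sigma$ from histories to $[K]$, define a source by $P_\sigma(\cdot|u)=p^{\sigma(u)}$. Predicting $0$ has conditional regret $1/(KW)\le\varepsilon$ in every round.

Every mixture charges every history, and its forecast has the form $\sum_j\omega_jp^j$ for a probability vector $\omega$. In this forecast, letter $j\ge1$ has weight $1-\omega_j/2$. For some $j$ this is at least $1-1/(2K)$, which exceeds the weight of $0$. So a mixture policy $b$ takes values in $[K]$.

Choose $\sigma=b$. Given any past, the regret increment $\mathbf 1\{Z_t=B_t^*\}-\mathbf 1\{Z_t=B_t\}$ has the law of $\xi_1$. By (4), $\Delta\ge1/(6K)$ with probability at least $3/4>\delta$.

### Case 2: $\eta:=\varepsilon K^2<1$

By (3), $24\delta e^{5T/K^3}\le\eta$, so $\delta<1/24$. Put $\alpha=\eta/K\le1/2$ and $N=\lfloor1/(3\delta)\rfloor$. Then $N-1\ge1/(6\delta)$.

**Choice of the family.** Define distributions on $\{0,\dots,K\}$ as follows:

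- $p^0$ has weights $1-\alpha$ at $0$ and $1$ elsewhere, with sum $K+1-\alpha$.
- For $j\in[K]$, $p^j$ has weights $1/2$ at $j$ and $1$ elsewhere, with sum $W=K+\frac12$.

A source is a pair $(c,\sigma)$, where $c\in[N]$ and $\sigma$ maps histories to $[K]$. Under every source, $Z_1$ is uniform on $[N]$. If $Z_1\ne c$, the later letters are i.i.d. with law $p^0$. If $Z_1=c$, the letter after history $u$ has law $p^{\sigma(u)}$. All sources have the same support.

Let $\rho$ predict $1$ in the first round and $0$ afterwards. Its conditional regret in each round is either $0$ or $\alpha/(K+1-\alpha)\le\varepsilon$. So the family is $\varepsilon$-predictable.

**Computation of the forecasts.** Fix a prior and a mixture policy $b$. Choose $c$ such that the sources with first coordinate $c$ have total weight at most $1/N$.

Consider a possible history $u$ that begins with $c$. Let $o(u)$ be the posterior odds that the source has first coordinate $c$. Given that event, let $\omega(u)$ be the posterior law of the value of the source's map at $u$. If the event has weight zero, take $\omega(u)$ uniform.

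The forecast at $u$ is proportional to $p^0+o(u)\sum_j\omega_j(u)p^j$. By Bayes' rule,
$$o(c)\le\frac1{N-1},\qquad o(uz)=o(u)\,\frac{\sum_j\omega_j(u)p^j(z)}{p^0(z)}.\tag{5}$$
In the unnormalized forecast, letter $j\in[K]$ exceeds letter $0$ by
$$\frac\alpha{K+1-\alpha}-\frac{o(u)\,\omega_j(u)}{2K+1}.$$
Since $\min_j\omega_j(u)\le1/K$, this has two consequences:

(a) If $o(u)\le\eta$, then $b(u)\in[K]$.

(b) If $b(u)\in[K]$, then $b(u)$ minimizes $\omega(u)$.

**Choice of the source.** At the histories just considered, let $\sigma(u)=b(u)$ if $b(u)\in[K]$, and otherwise let $\sigma(u)$ be any minimizer of $\omega(u)$. Define $\sigma$ arbitrarily elsewhere. By (b), $\omega_{\sigma(u)}(u)\le1/K$. From now on we work under $(c,\sigma)$, conditionally on $Z_1=c$.

**Growth of the posterior odds.** For $i,j\in[K]$, put $G_{ij}=\sum_zp^i(z)p^j(z)/p^0(z)$. By symmetry, the diagonal entries have a common value $g_1$ and the other entries a common value $g_0$. By Cauchy–Schwarz, $g_0\le g_1$. With $\bar p=K^{-1}\sum_{j\in[K]}p^j$, we get
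$$\sum_j\omega_j(u)G_{\sigma(u)j}=g_0+\omega_{\sigma(u)}(u)(g_1-g_0)\le\frac1{K^2}\sum_{i,j}G_{ij}=1+\chi^2(\bar p\|p^0).$$
Both $\bar p$ and $p^0$ are constant on $[K]$, so
$$\chi^2(\bar p\|p^0)=\frac{(\bar p(0)-p^0(0))^2}{p^0(0)(1-p^0(0))}=\frac{(\frac12+\eta-\frac\alpha2)^2}{(K+\frac12)^2K(1-\alpha)}\le\frac5{K^3}.$$
By (5), $e^{-5(t-1)/K^3}o(U_t)$ is a nonnegative supermartingale. Ville's maximal inequality gives
$$\mathbb P\Big(\max_{1\le t<T}o(U_t)>\eta\Big)\le\frac{e^{5T/K^3}}{(N-1)\eta}\le\frac14.\tag{6}$$

**Computation of regret.** For $t\ge2$, the variables $\mathbf 1\{Z_t=B_t^*\}-\mathbf 1\{Z_t=\sigma(U_{t-1})\}$ are i.i.d. with the law of $\xi_1$. Outside the event in (6), they equal the regret increments, by (a). The first increment is at least $-1$.

By (4) and (6), $\Delta\ge1/(6K)$ with conditional probability at least $1/2$. The unconditional probability is at least $1/(2N)>\delta$. ∎

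## B A smooth score that controls the classification regret

Fix the policy $\rho$ and a number $\kappa\in(0,1]$, and put $h=\kappa+1/(2T)$. For a history $u$, define the closed convex set
$$\Pi_u=\Big\{\pi\in\ell^2(\mathcal Z):\ \pi\ge0,\ \ \sum_z\pi(z)\le1,\ \ \pi(z)\le\kappa\text{ for }z\ne\rho(u)\Big\}.$$
For a probability vector $q$, let $\pi_u(q)$ be the Euclidean projection of $Tq$ onto $\Pi_u$. This is a capped variant of sparsemax (Martins and Astudillo, 2016). Equivalently, $\pi_u(q)$ minimizes $-\langle\pi,q\rangle+\|\pi\|_2^2/(2T)$ over $\Pi_u$. Define
$$\lambda_u(q,z)=\kappa+\mathbf 1\{z=\rho(u)\}-\pi_u(q)(z)+\frac{\|\pi_u(q)\|_2^2}{2T}.$$
For a probability vector $p$, put
$$\lambda_u(q,p)=\sum_zp(z)\lambda_u(q,z),\qquad H_u(p)=\lambda_u(p,p),\qquad\psi_u(q,p)=\max_zp(z)-\langle\pi_u(q),p\rangle.$$
We omit $u$ when it is clear. In round $t$ it is $U_{t-1}$.

**Lemma 1.** *For all probability vectors $p,q,q'$:*

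(i) *$0\le\lambda(q,z)\le3$ and $|\lambda(q,z)-\lambda(q',z)|\le2T\|q-q'\|_1$.*

(ii) *$H(p)\le\lambda(q,p)$ and $H(p)\le h$.*

(iii) *With $d=D(p\|q)$, we have $\lambda(q,p)-H(p)\le7\sqrt{hd}+12d$ and $|H(q)-H(p)|\le4\sqrt{hd}$.*

(iv) *$0\le\psi(q,p)\le\lambda(q,p)-\kappa+r(\rho(u),p)$.*

(v) *If $b$ maximizes $q$, then $r(b,p)\le\psi(q,p)/\kappa+\kappa$. If also $\kappa=1$, then $r(b,p)^2\le2\psi(q,p)$.*

*Proof.* The range in (i) follows from the constraints defining $\Pi_u$. The Lipschitz bound follows from $\|\pi(q)-\pi(q')\|_2\le T\|q-q'\|_1$ and $\|\pi(q)\|_2\le1$.

For (ii), compare the minimizer $\pi(p)$ with $\pi(q)$ and with the point mass at $\rho(u)$. Part (iv) is immediate from the definitions.

For (iii), let $0\le f\le3$. The triangle inequality in $\ell^2$ gives
$$\big|\sqrt{\langle p,f\rangle}-\sqrt{\langle q,f\rangle}\big|\le\sqrt3\,\|\sqrt p-\sqrt q\|_2\le\sqrt{3d}.$$
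Together with (ii), this implies $|\sqrt{H(q)}-\sqrt{H(p)}|\le\sqrt{3d}$, and hence $\sqrt{\lambda(q,p)}\le\sqrt{H(p)}+2\sqrt{3d}$. Both claims follow because $H\le h$.

For (v), write $\pi=\pi(q)$, $r=r(b,p)$ and $\psi=\psi(q,p)$. We have
$$\psi\ge\sum_z\pi(z)r(z,p)\ge\pi(b)r.$$
This proves the first claim when $\pi(b)\ge\kappa$.

Suppose $\pi(b)<\kappa$. If some $z$ had $\pi(z)>\pi(b)$, we could move a little mass from $z$ to $b$ within $\Pi_u$. This changes the objective at rate $q(z)-q(b)+(\pi(b)-\pi(z))/T<0$, contradicting minimality. Thus $\pi(b)=\max_z\pi(z)$, and
$$r\le\max_zp(z)\le\psi+\pi(b)\le\psi/\kappa+\kappa.$$
For $\kappa=1$, the equality $\pi(b)=\max_z\pi(z)$ holds in all cases. Hence $r^2\le r\psi+r\pi(b)\le2\psi$. ∎

## C Concentration along a growing mixture

A *schedule* is a map $\vartheta:[0,a)\to\Theta$, with $0<a<\infty$, that is constant on some interval $[s,s')$ to the right of each point $s$. It takes countably many values, and its level sets are Borel. Put
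$$Q_s=\int_0^sP_{\vartheta(v)}\,dv.$$
Then $Q_a/a$ is the mixture of a countably supported prior.

With a schedule we associate the following experiment. Draw $S$ uniformly from $[0,a)$, draw $Z$ from $P_{\vartheta(S)}$, and set
$$q_t=Q_S(\cdot|U_{t-1}),\qquad p_t=P_{\vartheta(S)}(\cdot|U_{t-1}).$$

**Lemma 2.** *For every schedule and every $t$, $\mathbb E\,\lambda(q_t,p_t)\le h$. Moreover, there is an absolute constant $C_0$ such that, if $\delta\in(0,1/2]$ and $T\kappa\ge\Lambda$,*
$$\mathbb P\Big(\sum_{t=1}^T\lambda(q_t,p_t)>T\kappa+C_0\Lambda^2\sqrt{T\kappa}\Big)\le\delta.$$

We use the following published inequality (Rio, 2009, Theorem 2.1). For $m\ge2$ and martingale differences $\zeta_i\in L^m$,
$$\Big\|\sum_i\zeta_i\Big\|_m^2\le(m-1)\sum_i\|\zeta_i\|_m^2.\tag{7}$$

*Proof of Lemma 2.* Put $Y_t=\lambda(q_t,Z_t)$, so that $\lambda(q_t,p_t)=\mathbb E[Y_t\mid S,U_{t-1}]$.

**Step 1: a be-the-leader identity.** For a nonnegative summable vector $x$, define
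$$\Phi_u(x)=\inf_q\langle x,\lambda_u(q,\cdot)\rangle.$$
This function is superadditive and $3$-Lipschitz in $\ell^1$. For $x\ne0$, the infimum is attained at $x/\|x\|_1$, by Lemma 1(ii).

Let $x\ne0$, $y\ge0$ and $\tau>0$, and let $q^\tau$ be the normalization of $x+\tau y$. Then
$$\langle y,\lambda_u(q^\tau,\cdot)\rangle\le\frac{\Phi_u(x+\tau y)-\Phi_u(x)}\tau\le\langle y,\lambda_u(q^0,\cdot)\rangle.$$
By Lemma 1(i), the left side tends to the right side as $\tau\downarrow0$.

Apply this to $x_s^u=(Q_s(uz))_z$. Wherever $Q_s(u)>0$, the Lipschitz function $s\mapsto\Phi_u(x_s^u)$ has right derivative
$$\sum_zP_{\vartheta(s)}(uz)\,\lambda_u(Q_s(\cdot|u),z).$$
On the initial interval where $Q_s(u)=0$, both the function and this expression vanish almost everywhere. Integrating, for $|u|=t-1$,
$$\mathbb E\big[Y_t\mathbf 1\{U_{t-1}=u,\ \alpha<S<\beta\}\big]=\frac{\Phi_u(x^u_\beta)-\Phi_u(x^u_\alpha)}a.\tag{8}$$
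Take $(\alpha,\beta)=(0,a)$, use $\Phi_u(x_a^u)\le hQ_a(u)$, and sum over $u$. This proves the first assertion.

For the second assertion, put $m=2\Lambda$. We have $\Lambda\ge\log4$, $e^{-m}\le\delta/8$ and $h\le2\kappa$.

**Step 2: revealing part of $S$.** Let $N=\lceil(24T^2/\delta)^2\rceil$. Given $U_t=u$, the variable $S$ has the continuous distribution function $F_u(s)=Q_s(u)/Q_a(u)$. Hence $J_t:=\lceil NF_{U_t}(S)\rceil$ is uniform on $[N]$. Define the filtration
$$\mathcal G_t=\sigma(U_t,J_0,\dots,J_t).$$

For fixed $U_t=u$, each of $J_0,\dots,J_t$ is nondecreasing in $S$. So every atom of $\mathcal G_t$ fixes $U_t$ and restricts $S$ to an interval. For each $u$, there are at most $1+(t+1)N\le2TN$ atoms.

Let $\mu_t$ be the conditional probability of the current atom given $U_t$. Then $\mathbb P(\mu_t\le x)\le2TNx$. Therefore
$$\Xi:=\max_{0\le t<T}\log(T/\mu_t)$$
exceeds $\log(2T^3N)+y$ with probability at most $e^{-y}$. Consequently $\|\Xi\|_m\le C\Lambda$.

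We next show that $Y_t$ is close to $\tilde Y_t:=\mathbb E[Y_t\mid\mathcal G_t]$. Suppose $s<s'$ both satisfy $\lceil NF_u(\cdot)\rceil=j\ge1$. Then $Q_{s'}(\cdot|u)$ is a convex combination in which $Q_s(\cdot|u)$ has weight $F_u(s)/F_u(s')\ge1-1/j$. The two forecasts are thus within $2/j$ in $\ell^1$.

By Lemma 1(i), $|Y_t-\tilde Y_t|\le4T/J_{t-1}$. Since $\mathbb E[1/J_{t-1}]\le2/\sqrt N$, Markov's inequality gives
$$\mathbb P\Big(\sum_t|Y_t-\tilde Y_t|>1\Big)\le\frac{8T^2}{\sqrt N}\le\frac\delta3.\tag{9}$$

**Step 3: conditional means of blocks.** Put $\bar H_t=H(Q_a(\cdot|U_{t-1}))\in[0,h]$ and $X_t=\tilde Y_t-\bar H_t$. We claim that, for $0\le t<t+n\le T$,
$$\Big|\mathbb E\Big[\sum_{i=t+1}^{t+n}X_i\ \Big|\ \mathcal G_t\Big]\Big|\le C\big(\sqrt{nh\Xi}+\Xi\big).\tag{10}$$

Fix an atom $A$ of positive probability on which $U_t=u$ and $S$ lies between $\alpha$ and $\beta$. Let $\nu$, $\nu'$ and $\nu''$ be the probability measures obtained by conditioning, respectively,
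$$Q_\beta-Q_\alpha,\qquad Q_\alpha+\frac{Q_\beta-Q_\alpha}T,\qquad Q_a$$
on the prefix $u$. Then $\nu$ is the law of $Z$ given $A$. Both $\nu'$ and $\nu''$ dominate $(\mu_t/T)\nu$. Hence $D(\nu\|\nu')$ and $D(\nu\|\nu'')$ are at most $d:=\log(T/\mu_t)$.

Let $v$ extend $u$, with $|v|=i-1$ and $\nu(v)>0$. Put $x=x_\alpha^v$ and $y=x_\beta^v-x_\alpha^v$. The normalization of $x+y/T$ is $\nu'(\cdot|v)$. Using this forecast in the infimum that defines $\Phi_v(x+y)$ gives
$$\Phi_v(x+y)\le\Phi_v(x+y/T)+\langle y,\lambda_v(\nu'(\cdot|v),\cdot)\rangle.$$
By superadditivity and the Lipschitz property,
$$\Phi_v(y)\le\Phi_v(x+y)-\Phi_v(x)\le\langle y,\lambda_v(\nu'(\cdot|v),\cdot)\rangle+\frac{3\|y\|_1}T.$$

Write $\nu_i=\nu(\cdot|U_{i-1})$, and similarly $\nu_i'$ and $\nu_i''$. Insert the last display in (8), sum over $v$, and divide by $\mathbb P(A)$. This gives
$$\mathbb E_\nu H(\nu_i)\le\mathbb E[Y_i\mid A]\le\mathbb E_\nu\lambda(\nu_i',\nu_i)+\frac3T.$$
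Also, $\mathbb E[\tilde Y_i\mid A]=\mathbb E[Y_i\mid A]$ and $\mathbb E[\bar H_i\mid A]=\mathbb E_\nu H(\nu_i'')$.

By the chain rule, $\sum_i\mathbb E_\nu D(\nu_i\|\nu_i')\le d$, and likewise for $\nu''$. Apply Lemma 1(iii) and Cauchy–Schwarz, as in the loss bounds of Hutter (2003). On $A$, the left side of (10) is then at most $11\sqrt{nhd}+12d+3$. Since $\log2\le d\le\Xi$, this proves (10).

**Step 4: short blocks.** For $t>T$, set $X_t=\tilde Y_t=\bar H_t=0$ and $\mathcal G_t=\mathcal G_T$. Then (10) holds for all blocks.

Let $n_0=\lceil\Lambda/h\rceil\le T$ and consider a block $I$ of length $n_0$. We use Garsia's (1973) argument. Let $V_t$ be the partial sums of $\tilde Y$ within $I$, starting from zero, and let $V$ be the full sum. Convexity and summation by parts give
$$V^m\le m\sum_{t\in I}\tilde Y_tV_t^{m-1}=m\sum_{t\in I}\big(V_t^{m-1}-V_{t-1}^{m-1}\big)(V-V_{t-1}).$$
The first factor in each summand is nonnegative and $\mathcal G_t$-measurable. By (10), $\tilde Y_t\le3$ and $n_0h\le C\Lambda$, we have
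$$\mathbb E[V-V_{t-1}\mid\mathcal G_t]\le C(\Lambda+\Xi).$$
Hence $\mathbb EV^m\le Cm\,\mathbb E[(\Lambda+\Xi)V^{m-1}]$. Hölder's inequality gives $\|V\|_m\le C\Lambda^2$, and so
$$\Big\|\sum_{t\in I}X_t\Big\|_m\le C\Lambda^2.\tag{11}$$

**Step 5: combining the scales.** We use a dyadic martingale decomposition in the manner of Peligrad and Utev (2005). Let $n_i=2^in_0$, and let $k$ be minimal with $n_k\ge T$. Then $n_k\le2T$ and $k\le C\Lambda$.

For a block $I=\{t+1,\dots,t+n\}$, write $\mathcal G_I=\mathcal G_t$ and $M_I=\mathbb E[\sum_{j\in I}X_j\mid\mathcal G_I]$. Partition $[n_k]$ into consecutive blocks of length $n_i$, and let $\Sigma_i$ be the sum of $M_I$ over these blocks. Since $n_ih\ge\Lambda$, inequality (10) gives $\|M_I\|_m\le C\sqrt{n_ih\Lambda}$ for each of them. Now
$$\sum_tX_t=\Big(\sum_tX_t-\Sigma_0\Big)+\sum_{i=1}^k(\Sigma_{i-1}-\Sigma_i)+\Sigma_k.$$
We bound the three parts in $L^m$.

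- The first part is a sum of at most $2Th/\Lambda$ martingale differences, one for each block of length $n_0$. By (7) and (11), its norm is at most $C\Lambda^2\sqrt{Th}$.
- If $I''$ denotes the second half of a block $I$ of length $n_i$, then $\Sigma_{i-1}-\Sigma_i=\sum_I\big(M_{I''}-\mathbb E[M_{I''}\mid\mathcal G_I]\big)$. These are at most $2T/n_i$ martingale differences. By (7), the norm is at most $C\Lambda\sqrt{Th}$ for each $i$.
- Finally, $\|\Sigma_k\|_m\le C\sqrt{Th\Lambda}$.

Thus $\|\sum_tX_t\|_m\le C\Lambda^2\sqrt{Th}$. A random variable exceeds $e$ times its $L^m$ norm with probability at most $e^{-m}$. Combine this with (9) and $\sum_t\bar H_t\le T\kappa+\frac12$. With probability at least $1-\delta/3-\delta/8$,
$$\sum_tY_t\le T\kappa+C\Lambda^2\sqrt{T\kappa}.$$

**Step 6: passing to conditional scores.** Put $\gamma=\frac13\sqrt{\Lambda/(T\kappa)}\le\frac13$. From $Y_t^2\le3Y_t$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
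$$\mathbb E[e^{-\gamma Y_t}\mid S,U_{t-1}]\le\exp\big(-\gamma(1-\tfrac32\gamma)\lambda(q_t,p_t)\big).$$
Apply Markov's inequality to the resulting exponential supermartingale. With probability at least $1-e^{-m}$,
$$(1-\tfrac32\gamma)\sum_t\lambda(q_t,p_t)\le\sum_tY_t+\frac m\gamma.$$
Since $(1-\frac32\gamma)^{-1}\le1+3\gamma$, the claimed bound follows. The total failure probability is at most $\delta/3+\delta/4<\delta$. ∎

## D Proof of Theorem 4

The next lemma turns an average guarantee along schedules into a guarantee for every source. Its conclusion resembles Levin's (1976) neutral measure, whose construction uses compactness. We use a maximality argument of the Brézis–Browder (1976) type instead.

**Lemma 3.** *Let $f(\theta,z,q_1,\dots,q_T)\in[0,\infty]$ be lower semicontinuous in $(q_1,\dots,q_T)$ for the $\ell^1$ norm. For a finite measure $Q$, put*
$$g(\theta,Q)=\mathbb E_\theta f\big(\theta,Z,Q(\cdot|U_0),\dots,Q(\cdot|U_{T-1})\big).$$
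*Suppose that every schedule satisfies $\int_0^ag(\vartheta(s),Q_s)\,ds\le a$. Then some countably supported prior has a mixture $Q$ that charges every possible history and satisfies $g(\theta,Q)\le2$ for all $\theta$.*

*Proof.* There are countably many possible histories. Hence we can fix a schedule on $[0,1)$ for which $Q_1$ charges all of them.

Consider its extensions to intervals $[0,a)$, with $a\ge1$, that satisfy $g(\vartheta(s),Q_s)>2$ for all $s\in[1,a)$. The hypothesis gives $2(a-1)\le a$, so $a\le2$. The union of a chain of such extensions is therefore again such an extension. By Zorn's lemma, there is a maximal one, say on $[0,a)$.

Suppose $g(\theta,Q_a)>2$ for some $\theta$. At each possible history, the forecast of $Q_a+\tau P_\theta$ is continuous in $\tau\ge0$. By Fatou's lemma, $g(\theta,Q_a+\tau P_\theta)>2$ for all small $\tau\ge0$. We could then prolong the schedule with the value $\theta$, contradicting maximality.

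So $Q=Q_a/a$ has the required properties. ∎

**Choice of the prior.** For $j\ge1$, put $\Lambda_j=\log(4^jT^2)$. Let $\mathcal K_j$ be the set of $\kappa\in\{1/T,2/T,\dots,1\}$ with $T\kappa\ge\Lambda_j$. We mark the dependence of $\lambda$ and $\psi$ on $\kappa$ by a superscript. With $p_t=P_\theta(\cdot|U_{t-1})$, define
$$f_0=\frac1{2\varepsilon T}\sum_t\psi^1(q_t,p_t),$$
$$f_j=\mathbf 1\Big\{\exists\,\kappa\in\mathcal K_j:\ \sum_t\lambda^\kappa(q_t,p_t)>T\kappa+C_0\Lambda_j^2\sqrt{T\kappa}\Big\}.$$
These functions are nonnegative and lower semicontinuous in the forecasts.

Consider the experiment associated with any schedule. Lemma 1(iv), the first part of Lemma 2, and $\mathbb E_\theta\bar\Delta^\rho=\mathbb E_\theta\Delta^\rho\le\varepsilon$ give
$$\mathbb Ef_0\le\frac{1/(2T)+\varepsilon}{2\varepsilon}\le1.$$
The second part of Lemma 2, with failure probability $4^{-j}/T$ and a union bound over $\kappa$, gives $\mathbb Ef_j\le4^{-j}$.

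Hence Lemma 3 applies to $f=\frac12\big(f_0+\sum_{j\ge1}2^jf_j\big)$. Let $Q$ be the resulting mixture, and from now on let $q_t=Q(\cdot|U_{t-1})$. For every $\theta$,
$$\mathbb E_\theta f_0\le4,\qquad P_\theta(f_j=1)\le4\cdot2^{-j}.$$
Since $Q$ charges all possible histories, each of its mixture policies predicts a maximizer of $q_t$ almost surely under every source.

**Part 1.** By Jensen's inequality and Lemma 1(v),
$$\mathbb E_\theta\bar\Delta^2\le\frac2T\sum_t\mathbb E_\theta\psi^1(q_t,p_t)=4\varepsilon\,\mathbb E_\theta f_0\le16\varepsilon.$$
By (1), $\|\Delta\|_2\le4\sqrt\varepsilon+T^{-1/2}\le5\sqrt\varepsilon$.

**Part 2.** Take $j=\lceil\log_2(8/\delta)\rceil$, so that $\Lambda_j\le6\Lambda$. With $P_\theta$-probability at least $1-\delta/2$,
$$\frac1T\sum_t\lambda^\kappa(q_t,p_t)-\kappa\le C_0\Lambda_j^2\sqrt{\kappa/T}\qquad\text{for all }\kappa\in\mathcal K_j.\tag{12}$$
On this event, Lemma 1(iv) and (v) give
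$$\bar\Delta\le\frac{\bar\Delta^\rho}\kappa+\frac{C_0\Lambda_j^2}{\sqrt{T\kappa}}+\kappa\qquad\text{for all }\kappa\in\mathcal K_j.$$

Put $\kappa_0=(\Lambda_j^4/T)^{1/3}$. If $\kappa_0>1$, the claim is trivial because $\Delta\le1$. Otherwise, let $\kappa$ be $\max\{\sqrt{\bar\Delta^\rho},\kappa_0\}$ rounded up to a multiple of $1/T$. Since $T\kappa_0\ge\Lambda_j$, this value lies in $\mathcal K_j$. It gives
$$\bar\Delta\le2\sqrt{\bar\Delta^\rho}+(C_0+2)\kappa_0.$$
Finally, apply (1) with $\delta/2$. The additional term $\sqrt{2\log(2/\delta)/T}$ is at most $C\Lambda^{4/3}T^{-1/3}$, which completes the proof. ∎
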